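# How Many Population Outcomes Does It Take to Generalize an Experiment?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-residualized weighting estimates a population average treatment effect (PATE) from an experiment of size $n$ after subtracting an outcome model fitted to $N$ population records. The method is motivated by extreme sampling weights and by settings with $N\gg n$. We ask how large $N$ must be for the estimator to behave as if the population regression were known. Uniformly over all sampling weights, the threshold is $\sqrt n$. For outcomes drawn from the experiment's own distribution, it is $n$. With $N'$ records of this second kind and a $\beta$-Hölder regression in $d$ dimensions, the minimax standardized squared distance to the oracle estimator is of order $(1+N/\sqrt n+N'/n)^{-2\beta/(2\beta+d)}$. We give corresponding bounds for arbitrary model classes. Below the threshold, every estimator of the PATE can be arbitrarily less accurate than the oracle. Finally, for any given distribution of the weights, a diagnostic computed without outcomes determines exactly when the oracle can be matched.

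## 1 Introduction

Weighting an experiment to resemble a target population often leaves a few participants responsible for much of the variance. Huang, Egami, Hartman and Miratrix (2021) respond with *post-residualized weighting*: fit an outcome model to population data, subtract its predictions from the experimental outcomes, and weight the residuals. Their variance formulas hold the fitted model fixed. One of their main reasons for fitting it outside the experiment is that the population sample is usually much larger.

We show that population outcomes have an advantage that does not come from their number. A participant can carry a fixed share of the variance only if her normalized weight is at least of order $1/\sqrt n$. She then stands for a subgroup making up at least that fraction of the population, although people like her may appear only once per experiment. A population sample starts to cover such subgroups at size $\sqrt n$. A sample drawn like the experiment may need size $n$.

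Earlier work on external outcome models has a different focus. Gagnon-Bartsch et al. (2021) establish unbiasedness. Schuler et al. (2020) obtain efficiency with a historical sample at least proportional to the trial. Liao et al. (2023) note that a prognostic score cannot improve the efficiency bound in a fixed regular model. Demirel et al. (2024) show that an observational predictor aids generalization when its bias is easier to learn than the outcome.

Work on extreme weights uses outcomes from the sample being weighted (Khan and Tamer, 2010; Ma and Wang, 2020). Closest to our question, Mou, Wainwright and Bartlett (2022) express the cost of fitting an outcome model as a weighted prediction error, and Dorn (2025) shows how the attainable regression rate deteriorates as overlap weakens. To our knowledge, the number of target outcomes needed has not been determined. With target outcomes, the guarantees need no moment or tail condition on the weights beyond their having mean one.

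We make three contributions. First, we find the worst-case value of an external outcome: $N$ population records and $N'$ records drawn like the experiment are worth $N/\sqrt n+N'/n$ ordinary training points. Second, we show that the resulting threshold binds every estimator of the PATE, including trimmed and doubly robust ones. Third, we give a necessary and sufficient condition for each distribution of the weights.

Several tools are borrowed. That a likelihood ratio bounded by $B$ divides a regression sample size by $B$ is known from work on covariate shift (Ma, Pathak and Wainwright, 2023; Amortila, Cao and Krishnamurthy, 2024). Our point is that the relevant ratio here is automatically $O(\sqrt n)$. We use the learner of Amortila et al., rejection sampling as in Zadrozny, Langford and Abe (2003), and cross-fitting as in Wager et al. (2016). Our lower bounds use random regression functions in the manner of Robins and Ritov (1997).

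Section 2 sets up the problem. Section 3 gives upper bounds and Section 4 gives lower bounds. Section 5 develops the diagnostic, and Section 6 illustrates the magnitudes. Proofs are in the Supplementary Materials.

## 2 Post-Residualized Weighting and Its Oracle

### 2.1 Setup

Covariates $X\in\mathcal X$ have distribution $F$ in the target population and $\tilde F$ in the experiment. We call $(F,\tilde F)$ the *design*, and allow it to depend on $n$. The experiment has $n$ independent and identically distributed units, with potential outcomes $Y_i(0),Y_i(1)$, assignment $T_i$, and observed outcome $Y_i=Y_i(T_i)$. The PATE is $\tau=\mathbb E_F\{Y(1)-Y(0)\}$.

There are two external samples of covariates and outcomes: $N$ *population records* with $X\sim F$, and $N'$ *historical records* with $X\sim\tilde F$. Huang et al. consider $N'=0$. We include historical records so that the two sources can be compared.

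### 2.2 Assumptions

**Assumption 1 (Experiment).** The $T_i$ are independent Bernoulli$(p)$ variables, independent of covariates and potential outcomes, with $0<p<1$ and $q=1-p$. The law of the potential outcomes given $X$ is the same in the experiment and the population. The weight $w=dF/d\tilde F$ exists.

**Assumption 2 (External Outcomes).** External records are independent of each other and of the experiment. Their outcomes equal $g(X)$ plus noise that, given $X$, has mean zero and is sub-Gaussian with variance proxy $\sigma^2$. The function $g$ lies in a known class $\mathcal G$ of functions $\mathcal X\to[0,1]$.

Assumption 2 does not link $g$ to the experimental outcomes. The external outcome may be a proxy, or a mix of treated and untreated outcomes. Section 3 needs nothing more. Sections 4 and 5 use a special case in which the experiment is also informative about $g$.

**Definition 1 (Benchmark Model).** External noise is $\mathcal N(0,\sigma^2)$. In the experiment, $Y_i(0)=g(X_i)+\sigma\varepsilon_i$ and $Y_i(1)=Y_i(0)+t(X_i)$. Here $\sigma>0$, $|t|\le1$, and the $\varepsilon_i$ are standard normal and independent of everything else.

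Our running example is the Hölder class $\mathcal H$. It consists of the functions $g:[0,1]^d\to[0,1]$ for which $g-\frac12$ has $C^\beta$ norm at most a fixed $L>0$.

### 2.3 Estimation of the PATE

Write $w_i=w(X_i)$ and $W=\sum_iw_i$, and define

$$a_i=\frac{w_i}{W},\qquad n_{\rm eff}=\frac1{\sum_ia_i^2},\qquad b_i=n_{\rm eff}\,a_i^2,\qquad A=\sum_ia_iT_i.$$

Thus $a_i$ is unit $i$'s share of the weight and $b_i$ is its share of the squared weight. The quantity $n_{\rm eff}\le n$ is Kish's (1965) effective sample size. The post-residualized estimator with residualizing model $f$ is

$$\hat\tau(f)=\sum_ic_i\{Y_i-f(X_i)\},\qquad c_i=\frac{a_i(T_i-A)}{A(1-A)}.\tag{1}$$

This is the difference between the two arms' weighted mean residuals. Note that $|c_i|\ge a_i$. The *oracle* is $\hat\tau(g)$, the estimator one would obtain from unlimited population data.

A key quantity is the largest ratio of the two shares,

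$$\hat B=\frac{b_{\max}}{a_{\max}}=n_{\rm eff}\,a_{\max},\qquad 1\le\hat B\le\sqrt{n_{\rm eff}}\le\sqrt n.\tag{2}$$

The bounds follow from $a_{\max}^2\le\sum_ia_i^2\le a_{\max}$. For $1\le B\le\sqrt n$, let

$$\mathcal E_B=\{W\ge n/2,\ \ A(1-A)\ge pq/2,\ \ \hat B\le B\},\qquad \mathcal E=\mathcal E_{\sqrt n}.$$

By (2), $\mathcal E$ excludes only samples that miss half of the expected weight or leave an arm with too little of it. Lemma A1 shows that $\Pr(\mathcal E)\to1$ whenever

$$F(w>\epsilon n)\to0\quad\text{for every }\epsilon>0.\tag{3}$$

If (3) fails, then along a subsequence a fixed fraction of the population has a bounded expected number of representatives in the experiment.

**Definition 2 (Oracle Gap).** For any estimator $\hat\tau$,

$$G_B(\hat\tau)=\mathbb E\big[\mathbf 1_{\mathcal E_B}\,n_{\rm eff}\{\hat\tau-\hat\tau(g)\}^2\big].$$

In the benchmark model, the oracle's variance given covariates and assignments is at least $\sigma^2/n_{\rm eff}$. A vanishing gap therefore means that the two estimators differ by a vanishing fraction of a standard error.

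## 3 The Value of a Population Outcome

### 3.1 From Prediction Error to the Oracle Gap

**Theorem 1 (Transfer).** *Under Assumptions 1 and 2, there is a measure $\nu$, depending only on the design, $n$ and $B$, with*

$$\nu(\mathcal X)\le1,\qquad \nu\le2B\,F,\qquad \nu\le n\tilde F,\tag{4}$$

*such that every $\hat g$ fitted to the external records satisfies*

$$G_B\{\hat\tau(\hat g)\}\le\frac{16}{pq}\,\mathbb E\int(\hat g-g)^2\,d\nu.$$

*The same bound, with constant $32/(pq)^3$, holds when the two estimators are replaced by their Huber–White (HC0) standard errors.*

The measure $\nu$ describes where prediction errors matter. Its density relative to the population is at most $2\sqrt n$, however extreme the weights are. Hence any learner with root mean squared error $o(n^{-1/4})$ in the population is equivalent to the oracle for every experiment of size $n$.

### 3.2 Fitting the Residualizing Model

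That rate is more than is needed, because a learner can be directed toward $\nu$. Define

$$M=\frac NB+\frac{N'}{n}.$$

The following procedure works with any learner. Its retention probabilities are at most one by (4).

| | Post-residualized weighting with a thinned training sample |
|---|---|
| Step 1 | If $N/B\ge N'/n$, use the population records and put $(P,D)=(F,B)$. Otherwise use the historical records and put $(P,D)=(\tilde F,n)$. |
| Step 2 | Let $\bar\nu=\nu+\{1-\nu(\mathcal X)\}P$. Independently keep each record with probability $(d\bar\nu/dP)(X)/(3D)$. |
| Step 3 | Fit $\hat g$ to the retained records. |
| Step 4 | Report $\hat\tau(\hat g)$. |

**Theorem 2 (Upper Bounds).** *Let Assumptions 1 and 2 hold and let $M>0$.*

*(a) Suppose a learner returns a $[0,1]$-valued fit with $\mathbb E\int(\hat g-g)^2dQ\le r(k)$ whenever it is given $k$ independent records with covariate law $Q$. Here $Q$ is arbitrary and may be known, and $r$ is nonincreasing. Then the procedure above satisfies*

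$$G_B\le\frac{16}{pq}\big\{r(\lfloor M/12\rfloor)+e^{-M/48}\big\}.$$

*(b) Suppose $\mathcal G$ contains a $\gamma$-net in the supremum norm with $e^{H(\gamma)}$ elements, and let $v=\max(\sigma^2,1)$. Then a fit that does not use the design or the weights satisfies*

$$G_B\le\frac{16}{pq}\Big\{50\gamma^2+\frac{512\,vH(\gamma)}M\Big\}.$$

Take $B=\sqrt n$ and $N'=0$. For every class that is learnable uniformly over covariate distributions, $N/\sqrt n\to\infty$ suffices for the gap to vanish uniformly over designs. By (2), on samples with $n_{\rm eff}\le m$ it suffices that $N/\sqrt m\to\infty$. Weights extreme enough to reduce the effective sample size therefore *lower* this requirement.

**Remark.** Using the population mean in place of the control arm requires $N$ of order $n_{\rm eff}$ merely to match the order of the standard error. Residualizing has a threshold of at most the square root of that number.

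**Remark.** Suppose nonnegative weights $\hat w_i$ are estimated from experimental covariates and external data, and are used in both $\hat\tau(\hat g)$ and the oracle. Add to $\mathcal E_B$ the requirement that $\hat w_i\le Cw_i$ for all $i$. The proof of part (b) then goes through with $N/B$ replaced by $N/(CB)$.

## 4 Lower Bounds for All Estimators

In this section and the next, an estimator is any function of all three samples. It may also know the design and $\sigma$.

### 4.1 The Oracle Gap

Fix a point $x_0$ and a value $g_0$ for which $\mathcal G_0=\{g\in\mathcal G:g(x_0)=g_0\}$ is nonempty. Let

$$r_0(k)=\sup_{Q:\,Q\{x_0\}=0}\ \inf_{\hat g}\ \sup_{g\in\mathcal G_0}\mathbb E\int(\hat g-g)^2dQ$$

be the minimax prediction risk from $k$ records with Gaussian noise. Some normalization of this kind is needed, because (1) is unchanged when a constant is added to $f$.

**Theorem 3 (Lower Bound).** *In the benchmark model, for every class $\mathcal G$ and $4/\sqrt{pq}\le B\le\sqrt n$,*

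$$\sup_{F,\tilde F}\ \inf_{\hat\tau}\ \sup_{g\in\mathcal G,\,t}G_B(\hat\tau)\ \ge\ \frac{c_\sigma}{8e}\,r_0(\lfloor2M\rfloor),\qquad c_\sigma=\frac{e^{-1/(2\sigma^2)}}{\sqrt{2\pi\sigma^2}}.$$

Theorems 2(a) and 3 bound the gap on both sides by prediction risks at sample sizes of order $M$. For Hölder classes the two sides agree.

**Corollary 1 (Minimax Rate).** *For $\mathcal G=\mathcal H$ and $B$ as in Theorem 3,*

$$\sup_{F,\tilde F}\ \inf_{\hat\tau}\ \sup_{g\in\mathcal H,\,t}G_B(\hat\tau)\ \asymp\ \Big(1+\frac NB+\frac{N'}n\Big)^{-2\beta/(2\beta+d)}.$$

*The constants depend only on $p,\sigma,\beta,d,L$. Post-residualized weighting attains the rate.*

With unrestricted weights, $B=\sqrt n$, and one population outcome is worth $\sqrt n$ historical outcomes. The entire experiment is worth only a bounded number of training points. Leaving it out of the model fitting, as Huang et al. do, therefore costs nothing in the minimax rate.

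### 4.2 Mean Squared Error

An estimator could be far from the oracle and still estimate $\tau$ equally well. The next result rules this out below the threshold. Define

$$\mathrm{MSE}(\hat\tau)=\mathbb E\big[\mathbf 1_{\mathcal E}\,n_{\rm eff}(\hat\tau-\tau)^2\big],\qquad \Lambda_n(\sigma)=\sup_{F,\tilde F:\ \Pr(\mathcal E)\ge1/2}\ \inf_{\hat\tau}\ \sup_{g\in\mathcal H,\,t}\frac{\mathrm{MSE}(\hat\tau)}{\mathrm{MSE}\{\hat\tau(g)\}}.$$

**Theorem 4 (Threshold for Estimating the PATE).** *In the benchmark model, let $M_n=N/\sqrt n+N'/n$.*

*(a) If $M_n\to\infty$, then $\limsup_n\Lambda_n(\sigma)\le1$ for every $\sigma>0$.*

*(b) For all finite $C_0$ and $R$, there is a $\sigma>0$ such that $\Lambda_n(\sigma)\ge R$ for all large $n$ with $M_n\le C_0$.*

The oracle's accuracy can thus be guaranteed at every noise level if and only if $M_n\to\infty$. The designs used in part (b) have $\mathbb E_{\tilde F}w^2\le2$, so a modest design effect does not remove the need for external outcomes.

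## 5 Extension: A Diagnostic for Any Distribution of Weights

The preceding results concern the least favorable weights. For a particular study, we propose the diagnostic

$$N_{\rm eff}=\frac{1+N'/n+Na_{\max}}{b_{\max}}.\tag{5}$$

Its three terms are the contributions of the experiment, the historical records and the population records. The last equals $N/\hat B$. No outcomes or assignments are needed to compute it.

Let $\mathcal L_n$ be any sequence of mean-one laws for $w$ under $\tilde F$ that satisfies (3). The distribution of $N_{\rm eff}$ depends on the design only through $\mathcal L_n$. Say that *the oracle is attainable* if there are estimators with

$$\sup\ \Pr\big\{\sqrt{n_{\rm eff}}\,|\hat\tau-\hat\tau(g)|>\epsilon\big\}\to0\quad\text{for every }\epsilon>0.$$

The supremum is over $g\in\mathcal H$, over $t$, and over all designs on $[0,1]^d$ with weight law $\mathcal L_n$.

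**Theorem 5 (Exact Condition).** *In the benchmark model, the oracle is attainable if and only if $N_{\rm eff}\to\infty$ in probability.*

The attaining estimator is a post-residualized estimator that also uses experimental controls, through cross-fitting. With no external data, the condition is $b_{\max}\to0$, the classical condition that no term dominates a weighted sum. Population outcomes allow oracle equivalence after this condition has failed.

**Example: Pareto weights.** Suppose $\tilde F(w>s)\sim Cs^{-\alpha}$ with $1<\alpha<2$, and $N'=O(n)$. In probability, $\max_iw_i$ is of order $n^{1/\alpha}$ and $\sum_iw_i^2$ is of order $n^{2/\alpha}$. So $N_{\rm eff}$ is of order $1+Nn^{1/\alpha-1}$, and the oracle is attainable exactly when $N\gg n^{1-1/\alpha}$. The exponent rises to $1/2$ as $\alpha\uparrow2$. For a fixed law with finite variance, however, $b_{\max}\to0$ and no external data are needed.

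**Example: Lognormal weights.** A mean shift in Gaussian covariates produces the law $w=\exp(\theta Z-\theta^2/2)$, with $Z$ standard normal. Take $\theta=\kappa\sqrt{2\log n}$ with $1/2<\kappa<1$, and $N'=O(n)$. Then $N=n^c$ suffices if $c>(1-\kappa)^2$ and fails if $c<(1-\kappa)^2$ (Section A.8). For these laws, $n^{1/4}$ population outcomes always suffice.

## 6 Illustration: The Job Training Partnership Act

Huang et al. generalize each of 16 sites to the other 15. They train on the control units of those 15 sites, about one third of the total. The table applies (2) and (5) to their reported sample sizes. It gives lower bounds, valid for any weights, on the external contribution to $N_{\rm eff}$.

| Site | $n$ | Training records (approx.) | Contribution as population records | Contribution if drawn like the experiment |
|---|---|---|---|---|
| Butte | 38 | 2,020 | 328 | 53 |
| Providence | 463 | 1,880 | 87 | 4.1 |
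| Fort Wayne | 1,392 | 1,570 | 42 | 1.1 |

For Fort Wayne, the training sample is barely larger than the experiment, so the usual argument from size gives little. Its guaranteed contribution comes from its being a sample of the target. These figures indicate scale only. We have not reanalyzed the data, and the constants in our theorems are not sharp.

## 7 Conclusion

Heavy weights fall on participants who are rare in the experiment and comparatively common in the population. Population outcomes are therefore available where a residualizing model needs them. The threshold for matching the oracle uniformly over weights is $\sqrt n$ such outcomes, and no estimator has a lower one. Collecting outcomes on a small sample of the target can thus be worthwhile even when no large administrative file exists.

Our results concern the cost of not knowing $g$. They do not imply that the oracle is asymptotically normal, or that it cannot be improved by trimming, and they do not correct misspecified weights. The lower bounds allow heavily weighted units to be placed unfavorably in covariate space, so a particular design may need fewer outcomes.

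---

# Supplementary Materials

## A Proofs and Derivations

### A.1 Preliminary Lemmas

**Lemma A1 (Weights).** *Under (3), $W/n\to1$, $a_{\max}\to0$ and $A\to p$ in probability.*

*Proof.* Choose $\epsilon_n\to0$ so slowly that $F(w>\epsilon_nn)/\epsilon_n\to0$. Then

$$\Pr(\max_iw_i>\epsilon_nn)\le n\tilde F(w>\epsilon_nn)\le F(w>\epsilon_nn)/\epsilon_n\to0.$$

The sum $\sum_iw_i\mathbf 1\{w_i\le\epsilon_nn\}$ has mean $n\{1-o(1)\}$ and variance at most $\epsilon_nn^2$. This proves the first two claims. Given the covariates, $A$ has mean $p$ and variance $pq/n_{\rm eff}\le a_{\max}$, which proves the third. ∎

The next lemma uses the estimator and the argument of Amortila et al. (2024). We include a proof because we need sub-Gaussian noise and records that are not identically distributed.

**Lemma A2 (Disagreement-Based Regression).** *Consider finitely many independent records, each of which may be absent, whose outcomes when present satisfy Assumption 2. Let $\mu(C)$ be the expected number of present records with $X\in C$. Given a $\gamma$-net as in Theorem 2(b), there is a fit $\hat g$, not depending on $\mu$, such that*

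$$(\hat g-g)^2\le50\gamma^2+\xi\ \text{ pointwise},\qquad \xi\ge0,\qquad \mathbb E\int\xi\,d\mu\le256\,vH(\gamma).$$

*Proof.* For $f,f'$ in the net, define the following sum over present records:

$$Z(f,f')=\sum_j\mathbf 1\{|f'-f|(X_j)\ge4\gamma\}\,(f'-f)(X_j)\Big\{Y_j-\frac{(f+f')(X_j)}2\Big\}.$$

It satisfies $Z(f',f)=-Z(f,f')$. Let $\hat g$ minimize $\max_{f'}Z(f,f')$ over $f$ in the net.

Choose $f^\circ$ in the net with $\|f^\circ-g\|_\infty\le\gamma$. Put $h_f=(f^\circ-f)\mathbf 1\{|f^\circ-f|\ge4\gamma\}$ and $m_f=\int h_f^2\,d\mu$. Given $X_j$, a summand $S_j$ of $Z(f,f^\circ)$ has mean

$$h_f^2/2+h_f\,(g-f^\circ)\ge h_f^2/4$$

and variance proxy at most $vh_f^2$. Since $h_f^2\le1\le v$,

$$\mathbb E(e^{-S_j/(4v)}\mid X_j)\le e^{-h_f^2/(32v)}\le1-\frac{h_f^2}{64v}.$$

Independence gives $\mathbb E\exp\{m_f/(64v)-Z(f,f^\circ)/(4v)\}\le1$. Let $\Xi$ be the maximum of this exponent over $f$. By Jensen's inequality, $\mathbb E\,\Xi\le H(\gamma)$.

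By the definition of $\hat g$ and antisymmetry,

$$Z(\hat g,f^\circ)\le\max_fZ(f^\circ,f)\le4v\,\Xi.$$

Therefore $m_{\hat g}/(64v)\le2\Xi$, and $\mathbb E\,m_{\hat g}\le128vH(\gamma)$. Finally $|\hat g-g|\le5\gamma+|h_{\hat g}|$, so we may take $\xi=2h_{\hat g}^2$. ∎

We use two standard facts about $\mathcal H$. The first is that $H(\gamma)\le C\gamma^{-d/\beta}$ for $0<\gamma\le1$ (Kolmogorov and Tikhomirov, 1959).

The second comes from rescaling one smooth bump function, as in Tsybakov (2009, Chapter 2). Let $x_0$ be the origin. For each $K$ there are interior points $x_1,\dots,x_K$ and $[0,1]$-valued functions $\phi_1,\dots,\phi_K$ with disjoint supports, where $\phi_j=1$ near $x_j$ and $\phi_j=0$ near $x_0$, such that

$$g_\zeta=\tfrac12+\rho\sum_j\zeta_j\phi_j\in\mathcal H\quad\text{for all }\zeta\in[-1,1]^K,\qquad\rho=cK^{-\beta/d}.\tag{A1}$$

This holds for every sufficiently small $c>0$, depending on $\beta,d,L$.

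### A.2 Proof of Theorem 1

Let $\mathcal E'=\{W\ge n/2,\ \hat B\le B\}$, which depends only on experimental covariates. Define

$$\nu(C)=\mathbb E\Big[\mathbf 1_{\mathcal E'}\sum_i\frac{a_i+b_i}2\,\mathbf 1\{X_i\in C\}\Big].$$

The coefficients $(a_i+b_i)/2$ sum to one, so $\nu(\mathcal X)\le1$ and $\nu\le n\tilde F$. On $\mathcal E'$ they are at most $Ba_i\le2Bw_i/n$. Since $\mathbb E[w_i\mathbf 1\{X_i\in C\}]=F(C)$, this gives $\nu\le2BF$.

Let $\delta_i=(\hat g-g)(X_i)$ and $\bar\delta=\sum_ia_i\delta_i$. By (1),

$$A(1-A)\{\hat\tau(g)-\hat\tau(\hat g)\}=\sum_ia_i(T_i-A)\delta_i=\sum_ia_i(T_i-p)(\delta_i-\bar\delta).\tag{A2}$$

Given the covariates and $\hat g$, the last sum has second moment $pq\sum_ia_i^2(\delta_i-\bar\delta)^2$. On $\mathcal E_B$ we have $A(1-A)\ge pq/2$. Using $\bar\delta^2\le\sum_ia_i\delta_i^2$,

$$G_B\le\frac4{pq}\mathbb E\Big[\mathbf 1_{\mathcal E'}\sum_ib_i(\delta_i-\bar\delta)^2\Big]\le\frac8{pq}\mathbb E\Big[\mathbf 1_{\mathcal E'}\sum_i(a_i+b_i)\delta_i^2\Big].$$

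Because $\hat g$ is independent of the experiment, this is the stated bound.

The HC0 standard error is the Euclidean norm of the vector whose $i$th entry is $c_i$ times the residual, centered at its arm's weighted mean. By the triangle inequality, the squared difference of the two standard errors is at most $\sum_ic_i^2(\delta_i-\bar\delta_{T_i})^2$, where $\bar\delta_0,\bar\delta_1$ are the weighted arm means of $\delta$. On $\mathcal E_B$,

$$n_{\rm eff}c_i^2\le\frac{4b_i}{(pq)^2},\qquad\max(\bar\delta_0^2,\bar\delta_1^2)\le\frac2{pq}\sum_ia_i\delta_i^2.$$

So $n_{\rm eff}$ times the squared difference is at most $16(pq)^{-3}\sum_i(a_i+b_i)\delta_i^2$. Taking expectations completes the proof. ∎

### A.3 Proof of Theorem 2

(a) The number $J$ of retained records is binomial with mean at least $M/6$. Given $J$, these records are independent with covariate law $\bar\nu$, and their outcome law given $X$ is unchanged. Since $\nu\le\bar\nu$ and $|\hat g-g|\le1$,

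$$\mathbb E\int(\hat g-g)^2d\nu\le r(\lfloor M/12\rfloor)+\Pr(J<M/12).$$

Chernoff's inequality bounds the last term by $e^{-M/48}$. Apply Theorem 1.

(b) Apply Lemma A2 to all external records. By (4), $\mu=NF+N'\tilde F\ge M\nu/2$. Hence

$$\mathbb E\int(\hat g-g)^2d\nu\le50\gamma^2+512\,vH(\gamma)/M.$$

Apply Theorem 1. ∎

### A.4 Proof of Theorem 3

We turn an estimator with a small gap into an accurate regression learner. Take $t=0$ and $g\in\mathcal G_0$. Fix $Q$ with $Q\{x_0\}=0$, put $u=1/B$, and let

$$F=(1-u)\delta_{x_0}+uQ,\qquad\tilde F=(1-1/n)\delta_{x_0}+Q/n,$$

where $\delta_{x_0}$ is the point mass at $x_0$.

*Step 1: one unit carries half of the squared weight.* With probability $(1-1/n)^{n-1}\ge1/e$, exactly one experimental unit, say $I$, has $X_I\ne x_0$. In that case $W=n$ and $a_I=u=a_{\max}$. Since $u^2\ge1/n$,

$$u^2\le\sum_ia_i^2=u^2+\frac{(1-u)^2}{n-1}\le2u^2.$$

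Thus $\hat B\le B$, $b_I\ge1/2$ and $n_{\rm eff}\ge B^2/2$. By Chebyshev's inequality, the conditional probability that $|A-p|>pq/2$ is at most $8/(pqB^2)\le1/2$.

Let $\mathcal A$ be the event that exactly one unit is off $x_0$ and $|A-p|\le pq/2$. Then $\Pr(\mathcal A)\ge1/(2e)$. Also $\mathcal A\subset\mathcal E_B$, because $|A(1-A)-pq|\le|A-p|$.

The number $J$ of external records off $x_0$ has mean $M$ and is independent of $\mathcal A$. Put $k=\lfloor2M\rfloor$ and $\mathcal A'=\mathcal A\cap\{J\le k\}$. Markov's inequality gives $\Pr(\mathcal A')\ge1/(4e)$. This event depends only on the assignments and on which observations lie at $x_0$. Call that information the *pattern*. Its law does not depend on $g$.

*Step 2: the estimator predicts $g(X_I)$.* On $\mathcal A$,

$$\hat\tau(g)=V-c_Ig(X_I),\qquad V=\sum_ic_iY_i-g_0\sum_{i\ne I}c_i,$$

and $V$ is a statistic. Given any $\hat\tau$, let $Z$ be $(V-\hat\tau)/c_I$, clipped to $[0,1]$. Since $n_{\rm eff}c_I^2\ge b_I\ge1/2$,

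$$G_B(\hat\tau)\ge\frac1{8e}\,\mathbb E\big[\{Z-g(X_I)\}^2\mid\mathcal A'\big].\tag{A3}$$

*Step 3: simulation.* Given $k$ training records from $Q$ and a query point $x$, a learner does the following.

1. Draw a pattern conditionally on $\mathcal A'$.
2. Fill the $J$ external positions off $x_0$ with training records.
3. Simulate every outcome at $x_0$ from $\mathcal N(g_0,\sigma^2)$.
4. Set $X_I=x$, draw $Y_I$ uniformly from $[0,1]$, and return $Z$.

When $x\sim Q$, this reproduces the law of the data given $\mathcal A'$, except for the conditional law of $Y_I$. That law is truly $\mathcal N(g(x),\sigma^2)$, whose density is at least $c_\sigma$ on $[0,1]$. The learner's risk is therefore at most $1/c_\sigma$ times the conditional expectation in (A3), for every $g\in\mathcal G_0$. Averaging over its internal randomness does not increase its squared error.

Take the supremum over $g$, the infimum over $\hat\tau$, and the supremum over $Q$. ∎

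### A.5 Proof of Corollary 1

For $M\ge1$, use Theorem 2(b) with $\gamma=M^{-\beta/(2\beta+d)}$. For $M<1$, use Theorem 1 with $\hat g=1/2$.

For the lower bound, use Theorem 3 with $g_0=1/2$ and the standard argument of Assouad. In (A1), take $K=\lceil(k+1)^{d/(2\beta+d)}\rceil$ and $c\le\sigma/2$. Let $\zeta$ be uniform on $\{-1,1\}^K$ and let $Q$ be uniform on $x_1,\dots,x_K$.

Changing one sign changes the law of $k$ records by Kullback–Leibler divergence $2k\rho^2/(K\sigma^2)\le1/2$. By Pinsker's inequality, every guess of that sign is wrong with probability at least $1/4$. Hence $r_0(k)\ge\rho^2/4$, which is of order $(k+1)^{-2\beta/(2\beta+d)}$. ∎

### A.6 Proof of Theorem 4

(a) Given covariates and assignments, the oracle has variance $\sigma^2\sum_ic_i^2\ge\sigma^2/n_{\rm eff}$. So $\mathrm{MSE}\{\hat\tau(g)\}\ge\sigma^2/2$. By Minkowski's inequality,

$$\frac{\mathrm{MSE}(\hat\tau)}{\mathrm{MSE}\{\hat\tau(g)\}}\le\Big(1+\frac{\sqrt{2G_{\sqrt n}(\hat\tau)}}\sigma\Big)^2.$$

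Corollary 1 gives an estimator whose gap vanishes uniformly.

(b) *Construction.* Fix $\lambda\ge16$ and an integer $K\ge8\lambda^2(1+C_0)^2$. Take $\rho$ from (A1), and set $\sigma=\rho/\lambda$ and $u=\sqrt{\lambda/n}$. With $Q$ uniform on $x_1,\dots,x_K$, let

$$F=(1-u)\delta_{x_0}+uQ,\qquad\tilde F=(1-u^2)\delta_{x_0}+u^2Q.$$

The weight is $1/u$ off $x_0$ and $1/(1+u)$ at $x_0$. Hence $\mathbb E_{\tilde F}w^2\le2$, and $\Pr(\mathcal E)\to1$ by Lemma A1. Consider the two hypotheses $t=0$ and $t(x)=\sigma\mathbf 1\{x\ne x_0\}$. Their PATEs are $0$ and $u\sigma$.

*The oracle.* Under either hypothesis and for any $g$,

$$\hat\tau(g)-\tau=\frac{\sum_iw_iT_i\{t(X_i)-\tau+\sigma\varepsilon_i\}}{AW}-\frac{\sum_iw_i(1-T_i)\sigma\varepsilon_i}{(1-A)W}.$$

Each numerator is a sum of independent mean-zero terms. Since $|t-\tau|\le\sigma$, their second moments are at most $4np\sigma^2$ and $2nq\sigma^2$. On $\mathcal E$, both denominators are at least $pqn/4$. As $n_{\rm eff}\le n$,

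$$\mathrm{MSE}\{\hat\tau(g)\}\le128\sigma^2/(pq)^2.\tag{A4}$$

*Any estimator.* Draw $\zeta$ uniformly from $[-1,1]^K$, and let $P_0,P_1$ be the resulting laws of all the data under the two hypotheses. Across the three samples, the expected number of observations off $x_0$ is

$$m=\lambda+Nu+N'u^2\le\lambda(1+C_0).$$

Two of them share a point $x_j$ with probability at most $m^2/(2K)\le1/16$. So each of $P_0,P_1$ is within total variation $1/16$ of the product law in which every observation receives its own independent uniform coefficient.

These two product laws differ only at treated experimental units off $x_0$. There, a uniform variable on $[-\rho,\rho]$ is shifted by $\sigma$ before noise is added. Their total variation distance is thus at most $\lambda\sigma/(2\rho)=1/2$. It follows that $\mathrm{TV}(P_0,P_1)\le5/8$. Under one of the hypotheses, therefore, $|\hat\tau-\tau|\ge u\sigma/2$ with probability at least $3/16$.

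By Chebyshev's inequality, more than $2\lambda$ experimental units are off $x_0$ with probability at most $1/\lambda\le1/16$. Otherwise $\sum_iw_i^2\le3n$, so $n_{\rm eff}\ge n/12$ on $\mathcal E$. For large $n$ we also have $\Pr(\mathcal E^c)\le1/16$. Hence for some $\zeta$ and one of the two choices of $t$,

$$\mathrm{MSE}(\hat\tau)\ge\frac1{16}\cdot\frac n{12}\cdot\frac{u^2\sigma^2}4=\frac{\lambda\sigma^2}{768}.$$

Divide by (A4) and choose $\lambda$ large enough for the ratio to exceed $R$. ∎

### A.7 Proof of Theorem 5

*Sufficiency.* Split the experimental indices into two fixed sets, each of size at least $n/3$. For each set, apply Lemma A2 to all external records together with the control units in the other set. Residualize each unit in (1) with the fit for its set. Write $\delta_i$ and $\xi_i$ for the corresponding values of $\hat g-g$ and $\xi$ at $X_i$.

Each training sample has $\mu\ge(q/3)\{NF+(n+N')\tilde F\}$, and each fit is independent of the units to which it is applied. Hence

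$$S:=\sum_i\Big(1+\frac{N'}n+\frac{Nw_i}n\Big)\xi_i\quad\text{satisfies}\quad\mathbb E\,S\le\frac{768\,vH(\gamma)}q.$$

The function $a\mapsto a^2/(1+N'/n+Na)$ is increasing, so

$$b_i\le\frac{1+N'/n+Na_i}{N_{\rm eff}}\quad\text{for every }i.$$

On $\{W\ge n/2\}$ it follows that

$$\sum_ib_i\delta_i^2\le50\gamma^2+\frac{2S}{N_{\rm eff}},\qquad\sum_ia_i\delta_i^2\le50\gamma^2+a_{\max}S.$$

By hypothesis and Lemma A1, we can choose $\gamma_n\to0$ so slowly that $H(\gamma_n)(N_{\rm eff}^{-1}+a_{\max})\to0$ in probability. This choice depends on the design only through $\mathcal L_n$. Both sums then tend to zero in probability, uniformly.

The first equality in (A2) gives

$$A(1-A)\sqrt{n_{\rm eff}}\,\{\hat\tau(g)-\hat\tau\}=\sum_i\sqrt{b_i}\,(T_i-p)\delta_i-\sqrt{n_{\rm eff}}\,(A-p)\sum_ia_i\delta_i.$$

Split the first sum between the two index sets. For each part, condition on all covariates, the external data, and the data in the other set. That part then has mean zero and variance $pq\sum b_i\delta_i^2$, with the sum over its own set, so it tends to zero in probability.

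In the second term, $\sqrt{n_{\rm eff}}(A-p)$ has conditional mean zero and variance $pq$, while $\sum_ia_i\delta_i\to0$. Since $A\to p$, the oracle is attainable.

*Necessity.* Suppose $N_{\rm eff}$ does not tend to infinity in probability. There are then $\epsilon\in(0,1)$ and a subsequence along which $\Pr(N_{\rm eff}\le1/\epsilon)\ge\epsilon$. On this event,

$$b_{\max}\ge\epsilon,\qquad Na_{\max}\le1/\epsilon,\qquad1+N'/n\le1/\epsilon.\tag{A5}$$

The last inequality is deterministic, so it holds throughout the subsequence.

Represent $\mathcal L_n$ as the law of $\omega(U)$, with $\omega$ nonincreasing and $U$ uniform on $(0,1)$. Put $\ell=\log(4/\epsilon)$ and

$$\mathcal U=\{u\le\ell/n:\ N\omega(u)\le2n/\epsilon\},\qquad\mu(du)=\{N\omega(u)+n+N'\}\,du.$$

Then $\mu(\mathcal U)\le m:=3\ell/\epsilon$. Fix an integer $K\ge2m^2/\epsilon$. Divide $\mathcal U$ into sets $\mathcal U_1,\dots,\mathcal U_K$ of equal $\mu$-measure, and let $\mathcal U_0$ be the complement of $\mathcal U$.

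Use the points and bumps in (A1). Map $u\in\mathcal U_j$ to $x_j+(\eta u,0,\dots,0)$, where $\eta>0$ is so small that every bump is constant on each of these segments. The map is injective. Let $\tilde F$ and $F$ be the images of $du$ and $\omega(u)\,du$. This design has weight law $\mathcal L_n$.

Let $I$ be the experimental unit with the smallest $U_i$, so that $a_I=a_{\max}$. For large $n$, each of the following conditions fails with probability at most $\epsilon/4$:

1. $U_I\le\ell/n$. The failure probability is at most $e^{-\ell}$.
2. $W\le2n$ and $0<A<1$. This follows from Lemma A1.
3. No $\mathcal U_j$ with $j\ge1$ contains two observations from the three samples combined. The failure probability is at most $m^2/(2K)$.

With probability at least $\epsilon/4$, all three hold together with (A5). In that case $N\omega(U_I)=Na_{\max}W\le2n/\epsilon$. So $U_I\in\mathcal U_j$ for some $j\ge1$, and $I$ is the only observation in $\mathcal U_j$.

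Take $t=0$ and $g=g_\zeta$ with independent uniform signs. Condition on covariates and assignments in the event just described, and on all signs except $\zeta_j$. The two possible laws of the data differ only in $Y_I\sim\mathcal N(\frac12\pm\rho,\sigma^2)$. Every guess of $\zeta_j$ is therefore wrong with probability at least $\Phi(-\rho/\sigma)$, where $\Phi$ is the standard normal distribution function.

For any observed data, the two candidate values of $\hat\tau(g_\zeta)$ differ by $2\rho|c_I|$. An estimator within less than $\rho|c_I|$ of the true value would identify $\zeta_j$. Also $\sqrt{n_{\rm eff}}\,|c_I|\ge\sqrt{b_{\max}}\ge\sqrt\epsilon$. Averaging over the signs, every estimator satisfies

$$\max_\zeta\ \Pr\big\{\sqrt{n_{\rm eff}}\,|\hat\tau-\hat\tau(g_\zeta)|\ge\rho\sqrt\epsilon\big\}\ge\frac\epsilon4\,\Phi(-\rho/\sigma).$$

Since $\rho$ does not depend on $n$, the oracle is not attainable. ∎

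### A.8 Derivation for Lognormal Weights

Under $F$, $\log w$ is normal with mean $\kappa^2\log n$ and variance $2\kappa^2\log n$. So (3) holds for $\kappa<1$. Since $\max_iZ_i/\sqrt{2\log n}\to1$ in probability,

$$a_{\max}=n^{-(1-\kappa)^2+o_p(1)}.$$

Sufficiency follows from $N_{\rm eff}\ge Na_{\max}$.

For necessity, define $z_n$ by $\Pr(Z>z_n)=1/n$, and let $w^*$ be the weight at $z_n$. The normal density satisfies $\varphi(z)\le\varphi(z_n)e^{-z_n(z-z_n)}$. Also $\varphi(z_n)\sim z_n/n$ and $2\theta-z_n\sim(2\kappa-1)z_n$. Therefore

$$\mathbb E_{\tilde F}\big[w^2\mathbf 1\{Z\le z_n\}\big]\le(w^*)^2\frac{\varphi(z_n)}{2\theta-z_n}=O\{(w^*)^2/n\}.$$

With probability tending to $1/e$, exactly one $Z_i$ exceeds $z_n$. Conditionally on this event, Markov's inequality gives $1/b_{\max}=O_p(1)$. If $N=n^c$ with $c<(1-\kappa)^2$, then $Na_{\max}\to0$ in probability. Hence $N_{\rm eff}$ does not tend to infinity, and Theorem 5 applies. ∎
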